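# The Corners of Shared Information

Claude

*Autonomous unpublished manuscript*

### A smoothness limit on nonnegative partial information decomposition

*Two sources allow one derivative; three sources allow none*

## Abstract

**Background.** Partial information decomposition (PID) divides what several sources say about a target into redundant, unique, and synergistic atoms, which serve as learning objectives and as descriptions of multimodal data. It has been open whether the atoms can be both nonnegative and differentiable for three or more sources, and whether they can be nonnegative, differentiable, and additive over independent systems for two.

**Methods.** We work on finite alphabets. For the impossibility result we join two sources by a long chain of intermediate variables and bound the information lost at each link. For the existence result we take two successive concave envelopes of an entropy functional.

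**Results.** No nonnegative PID of three or more sources is differentiable. Nonnegativity alone forces pairwise redundancy to depend only on the two source–target marginals, and forces a garbled source to have no unique information. Every such PID therefore has a corner wherever two informative sources have the same channel. For two sources we construct a nonnegative, additive, target-monotone decomposition that satisfies the identity property. Its linearization error is at most twice the Kullback–Leibler divergence on every alphabet. No nonnegative decomposition is twice differentiable, and none has a constant below one in this bound.

**Conclusions.** Nonnegativity permits exactly one derivative for two sources and none for more. Differentiable multivariate PID objectives must have negative atoms.

## 1 Introduction

Two inputs to a predictor can repeat each other, contribute separately, or become useful only in combination. PID assigns an amount of information to each of these possibilities [1]. Its atoms are used to measure interactions between modalities [2], to audit fairness [3], and as local objectives for training neural networks [4].

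These uses call for three properties. An atom should be nonnegative, so that it can be read as a share of the total. It should be differentiable in the data distribution, so that gradient methods and standard error calculations apply. It should also add over independent systems, as mutual information does. The original measure of Williams and Beer is nonnegative for any number of sources but is not differentiable [1]. The shared-exclusion measure is differentiable for any number of sources but has negative atoms [5]. Is the choice between these defects forced?

We show that it is forced from three sources on. The proof starts from a new description of the unique information of Bertschinger and colleagues [7] as the least cost of passing from one source to another in many steps (Theorem 1). Every nonnegative decomposition of three sources is bounded by this cost (Theorem 2), and the bound produces a corner (Theorem 3, Proposition 1). With two sources the three properties can be had together (Theorem 4), but a second derivative cannot (Proposition 2). We derive consequences for estimation and training (Corollary 1) and compute both cases for a pair of noisy tests.

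## 2 Background and related work

**Regularity of decompositions.** Rauh and colleagues [6] examined the known nonnegative two-source decompositions. Only that of Bertschinger, Rauh, Olbrich, Jost, and Ay (BROJA) [7] was both continuous and additive, and it is not differentiable. Only that of Niu and Quinn [8] was reported to be differentiable; it is not additive and is defined only at laws of full support. They identified the construction of differentiable decompositions, and of additive ones, as outstanding difficulties. Nonnegative multivariate constructions appear in [1, 9], and [10] is a recent survey.

**Dependence on marginals.** BROJA postulates that unique information depends only on the two source–target marginals. This is its assumption (∗), motivated by Blackwell's comparison of experiments [7, 11]. Several later proposals reject the postulate and let redundancy respond to dependence between the sources [12, 13].

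**Impossibility results.** Nonnegativity of multivariate atoms conflicts with the identity property of [14] and its variants [15, 16], with the target chain rule [17], and with a source chain rule [18]. Each of these results adds a requirement that prescribes values of the redundancy or equations between them. Differentiability prescribes neither.

**Relation to known techniques.** The triangle inequality for BROJA unique information is from [19]. Our chain moves through a ladder of progressively noisier channels, as in simulated tempering [20], and keeps its direction of travel, as in lifted Markov chains [21]. Maximizing shared information over processings of the target is due to [22]. The inner optimization in our two-source measure is the secret-key bound of Gohari and Anantharam [23]. Envelopes are known to have good differentiability properties [24] and are a standard tool for proving additivity [25]. Our continuity estimate follows the argument in [26], and our descent estimate is the relative-smoothness argument of [27].

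**The gap.** We know of no earlier proof that nonnegativity excludes differentiability or implies assumption (∗). Nor do we know of an earlier decomposition that is nonnegative, differentiable, and additive. We supply all three.

## 3 Formal framework

### 3.1 Variables and decompositions

All variables take finitely many values, and logarithms are natural. The target is $S$, with alphabet $\mathcal S$. We write $D$ for Kullback–Leibler divergence and $h$ for binary entropy. The *channel* of a source $Y$ is the kernel $p(y\mid s)$. A channel is a *garbling* of another if it is obtained from it by composition with a stochastic matrix.

**Definition 1 (two-source decomposition).** A two-source decomposition is a function $\operatorname{Red}(S;Y,Z)$ of the joint law of $(S,Y,Z)$, together with

$$
\begin{aligned}
\operatorname{Unq}(S;Y\setminus Z)&=I(S;Y)-\operatorname{Red}(S;Y,Z),\\
\operatorname{Unq}(S;Z\setminus Y)&=I(S;Z)-\operatorname{Red}(S;Y,Z),\\
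\operatorname{Syn}(S;Y,Z)&=I(S;Y,Z)-I(S;Y)-I(S;Z)+\operatorname{Red}(S;Y,Z).
\end{aligned}
$$

All four terms are nonnegative exactly when

$$
\max\{0,\ I(Y;Z)-I(Y;Z\mid S)\}\le \operatorname{Red}(S;Y,Z)\le\min\{I(S;Y),\ I(S;Z)\}. \tag{1}
$$

For sources $X_1,\dots,X_k$, the atoms of [1] are indexed by the nonempty antichains $\alpha$ of nonempty subsets of $\{1,\dots,k\}$. For a nonempty index set $A$, let $\mathcal D_A$ be the set of antichains that have a member contained in $A$. These are the atoms accessible from $X_A$. If $A\subseteq B$ then $\mathcal D_A\subseteq\mathcal D_B$.

**Definition 2 ($k$-source decomposition).** A $k$-source decomposition assigns real atoms $\Pi(\alpha)$ to every law of $(S,X_1,\dots,X_k)$ so that

$$
\sum_{\alpha\in\mathcal D_A}\Pi(\alpha)=I(S;X_A),\qquad
\sum_{\alpha\in\mathcal D_i\cap\mathcal D_j}\Pi(\alpha)=\operatorname{Red}(S;X_i,X_j)\quad(i\ne j), \tag{2}
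$$

for one fixed two-source function $\operatorname{Red}$.

Eq. (2) holds in the Williams–Beer framework, where the redundancy of a list of sources is a function of those sources and the target. We use no other part of that framework.

### 3.2 Properties

Table 1 lists the properties that appear below.

**Table 1.** Properties of a decomposition and their roles.

| Property | Statement | Role |
|---|---|---|
| Nonnegativity | Every atom is at least zero | Hypothesis of Theorems 2 and 3 |
| Differentiability | On fixed alphabets, every atom is differentiable at every law of full support | Excluded for $k\ge3$; attained for $k=2$ |
| Additivity | $\operatorname{Red}(S_1S_2;Y_1Y_2,Z_1Z_2)=\sum_i\operatorname{Red}(S_i;Y_i,Z_i)$ for independent triples | Attained in Theorem 4 |
| Identity | $\operatorname{Red}((Y,Z);Y,Z)=I(Y;Z)$ | Attained in Theorem 4 |
| Target monotonicity | Passing $S$ through a channel cannot increase $\operatorname{Red}$ | Attained in Theorem 4 |
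| Assumption (∗) | $\operatorname{Red}$ depends only on the laws of $(S,Y)$ and $(S,Z)$ | Derived in Theorem 2 |

### 3.3 Chains between sources

**Definition 3 (chain).** A chain from $Y$ to $Z$ is a sequence $Y=C_0,C_1,\dots,C_r=Z$ whose joint law with $S$ extends that of $(S,Y,Z)$. It has $r$ links, and its *cost* is

$$
\sum_{i=0}^{r-1} I(S;C_i\mid C_{i+1}).
$$

No Markov property is required.

We compare this cost with the BROJA unique information [7],

$$
U(S;Y\setminus Z):=\min I(S;Y'\mid Z').
$$

The minimum is over all laws of $(S,Y',Z')$ in which $Y'$ has the channel of $Y$, $Z'$ has the channel of $Z$, and the law of $S$ is unchanged.

## 4 Results

### 4.1 Sources with the same channel are joined at vanishing cost

Two conditionally independent readings of one noisy test have the same channel, yet each adds information to the other. A single link between them therefore has positive cost. A long chain can make the cost arbitrarily small.

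**Lemma 1 (decoy construction).** *Let $Y$ and $Z$ have the same channel on an alphabet of $q$ values, with any joint law. For every integer $L\ge2$ there is a chain from $Y$ to $Z$ with $L^3+2L+1$ links, whose variables take at most $qL+1$ values, and whose cost is at most*

$$
\varepsilon_L:=\frac{q(1+\log L)+4(q+1)\log|\mathcal S|}{L}.
$$

*Proof.* Discard values of probability zero, and write $p(s,y)$ for the common law of $(S,Y)$ and $(S,Z)$. Set

$$
N=L^3,\qquad m=N+2L-1,\qquad c=\frac1{N+(q-1)(L-1)}.
$$

Form a tree with vertices $(y,j)$, $0\le j\le L$, by identifying all vertices $(y,L)$ into one hub. For $0\le j<L$, the edge $e(y,j)$ joins $(y,j)$ to $(y,j+1)$. Call the vertices $(y,0)$ leaves.

*The chain.* Given $(S,Y,Z)$, a particle is assigned one of the following roles.

- For each $J\in\{0,\dots,N-1\}$, with probability $c$ it is a *traveler* with departure time $J$. It waits at $(Y,0)$ until time $J$ and then moves one edge per step to the hub. It continues out to $(Z,0)$, arrives at time $J+2L$, and stays there.
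- For each edge $e(y,j)$ and each of its two endpoints, with probability $c\,(j/L)\,(1-p(y\mid S))$ it is a *decoy*. It starts at that endpoint and crosses that edge back and forth at every step.

The decoy probabilities sum to $c(q-1)(L-1)$ for every value of $S$. Hence the role probabilities sum to one, and the event of being a decoy is independent of $(S,Y,Z)$. Decoys never visit a leaf, since their probability is zero when $j=0$.

Let $V_t$ be the particle's position at time $t$. The chain is $Y,V_0,\dots,V_m,Z$, which has $m+2$ links.

*Regular links.* Call the link from $V_t$ to $V_{t+1}$ regular if $2L-1\le t\le N-1$. Define

$$
f_{y,j}(s):=\Bigl(1-\frac jL\Bigr)p(s,y)+\frac jL\,p(s).
$$

At a regular link, a traveler crosses $e(y,j)$ toward the hub when $Y=y$ and $J=t-j$. It crosses away from the hub when $Z=y$ and $J=t+1-2L+j$. Both departure times lie in $\{0,\dots,N-1\}$. One of the two decoy roles on this edge also crosses in each direction. The probability that $S=s$ and the particle crosses $e(y,j)$ in a specified direction is therefore

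$$
c\,p(s,y)+c\,\frac jL\bigl(p(s)-p(s,y)\bigr)=c\,f_{y,j}(s). \tag{3}
$$

The only other transitions are stays at a leaf $(y,0)$. Their probability, as a function of $s$, is proportional to $p(s,y)=f_{y,0}(s)$.

Write $|f|=\sum_s f(s)$. Attach to the vertex $(y,j)$ the distribution $\pi_{(y,j)}=f_{y,j}/|f_{y,j}|$. This is well defined at the hub, because $f_{y,L}(s)=p(s)$ for every $y$. Conditional entropy is at most cross-entropy, so

$$
I(S;V_t\mid V_{t+1})\le \mathbb E\,D\bigl(P_{S\mid V_t,V_{t+1}}\,\big\|\,\pi_{V_{t+1}}\bigr).
$$

By Eq. (3), moves away from the hub contribute zero to the right side. So do stays. For a move toward the hub along $e(y,j)$, put $f=f_{y,j}$ and $g=f_{y,j+1}$. Two uses of $\log u\le u-1$ bound its contribution:

$$
c\,|f|\,D\Bigl(\frac f{|f|}\,\Big\|\,\frac g{|g|}\Bigr)
\le c\sum_s\Bigl(f\log\frac fg-f+g\Bigr)
\le c\sum_s\frac{(g-f)^2}{g}
\le\frac c{L(j+1)}.
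$$

The last step uses $0\le g(s)-f(s)\le p(s)/L$ and $g(s)\ge(j+1)p(s)/L$. Summing over $y$ and $j$, a regular link costs at most $cq(1+\log L)/L$. There are at most $N$ regular links and $cN\le1$, so together they cost at most $q(1+\log L)/L$.

*Remaining links.* There are $4L$ other links, including the two end links. At any time the particle is away from the leaves with probability at most

$$
c(2L-1)+c(q-1)(L-1)\le \eta:=(q+1)L/N.
$$

Given that $V_{t+1}$ is the leaf $(y,0)$, the law of $S$ is $p(s\mid y)$ whatever the value of $V_t$. Hence $I(S;V_t\mid V_{t+1})\le\eta\log|\mathcal S|$ for every $t$.

If $V_0$ is a leaf it determines $Y$, so $I(S;Y\mid V_0)\le\eta\log|\mathcal S|$. Finally, $V_m=(Z,0)$ unless the particle is a decoy. The decoy event is determined by $V_m$ and independent of $(S,Z)$, so $I(S;V_m\mid Z)\le\eta\log|\mathcal S|$.

These links cost at most $4L\eta\log|\mathcal S|=4(q+1)\log|\mathcal S|/L$ in total. ∎

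The cost of a link involves only two consecutive positions, and two positions do not show whether the particle is a traveler or a decoy. The decoys make the posterior of $S$ change slowly along each arm. The cost of a crossing is quadratic in that change, while a traveler needs only $2L$ crossings to get from $Y$ to $Z$.

**Theorem 1 (unique information is the least cost of a chain).** *For every law of $(S,Y,Z)$, the infimum of the costs of chains from $Y$ to $Z$ equals $U(S;Y\setminus Z)$.*

*Proof.* Let $(Y',Z')$ attain the minimum defining $U$, and take it conditionally independent of $(Y,Z)$ given $S$. Join $Y$ to $Y'$ and $Z'$ to $Z$ by Lemma 1, and join $Y'$ to $Z'$ by one link. As $L\to\infty$ the total cost tends to $I(S;Y'\mid Z')=U(S;Y\setminus Z)$.

For the converse, each link costs at least $U(S;C_i\setminus C_{i+1})$, so it suffices that $U$ obey the triangle inequality [19]. To see this, glue optimal laws for $(S,Y,V)$ and $(S,V,Z)$ so that $Y$ and $Z$ are independent given $(S,V)$. Under the glued law,

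$$
I(S;Y\mid Z)\le I(S;V\mid Z)+I(S;Y\mid V,Z)\le I(S;V\mid Z)+I(S;Y\mid V).\qquad∎
$$

### 4.2 Nonnegativity for three sources excludes differentiability

**Theorem 2 (nonnegativity implies assumption (∗)).** *Every nonnegative $k$-source decomposition with $k\ge3$ has the following properties.*

*(i) $\operatorname{Unq}(S;Y\setminus Z)\le U(S;Y\setminus Z)$.*

*(ii) If the channel of $Y$ is a garbling of that of $Z$, then $\operatorname{Red}(S;Y,Z)=I(S;Y)$.*

*(iii) $\operatorname{Red}(S;Y,Z)$ depends only on the laws of $(S,Y)$ and $(S,Z)$.*

*Proof.* Abbreviate $u(Y,Z)=\operatorname{Unq}(S;Y\setminus Z)$. By Eq. (2), $u(X_i,X_j)$ is the sum of the atoms in $\mathcal D_i\setminus\mathcal D_j$, and $I(S;X_i\mid X_j)$ is the sum of those in $\mathcal D_{ij}\setminus\mathcal D_j$. We have the inclusions

$$
\mathcal D_1\setminus\mathcal D_3\subseteq\mathcal D_{13}\setminus\mathcal D_3,\qquad
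\mathcal D_1\setminus\mathcal D_3\subseteq(\mathcal D_1\setminus\mathcal D_2)\cup(\mathcal D_2\setminus\mathcal D_3).
$$

Take any variables $Y,V,Z$ as the first three sources, with independent fair bits as any further sources. Nonnegativity gives

$$
0\le u(Y,Z)\le I(S;Y\mid Z),\qquad u(Y,Z)\le u(Y,V)+u(V,Z). \tag{4}
$$

(i) By induction on the number of links, Eq. (4) bounds $u(Y,Z)$ by the cost of every chain from $Y$ to $Z$. Theorem 1 gives the claim.

(ii) Generate $Y'$ by applying the garbling to $Z$. Then $I(S;Y'\mid Z)=0$, so $U(S;Y\setminus Z)=0$, and $u(Y,Z)=0$ by (i).

(iii) Let $(S,Y',Z')$ have the same two marginals as $(S,Y,Z)$, and couple the two systems conditionally independently given $S$. By Eq. (4) and (ii),

$$
u(Y,Z)\le u(Y,Y')+u(Y',Z')+u(Z',Z)=u(Y',Z').
$$

The reverse inequality follows by exchanging the two systems. ∎

Although the chain is long, each step of the induction involves only three sources.

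**Theorem 3 (no nonnegative multivariate decomposition is differentiable).** *Fix a nonnegative $k$-source decomposition with $k\ge3$. Let $P$ be any law of full support under which $X_1$ and $X_2$ have the same channel and $I(S;X_1)>0$. Then some atom is not differentiable at $P$.*

*Proof.* Suppose all atoms are differentiable at $P$. Then so is $\operatorname{Red}(S;X_1,X_2)$, by Eq. (2). The functions $I(S;X_i)-\operatorname{Red}(S;X_1,X_2)$, for $i=1,2$, are nonnegative and vanish at $P$ by Theorem 2(ii). Their derivatives along the simplex vanish at $P$, and hence so does that of $I(S;X_1)-I(S;X_2)$.

This difference equals $H(S\mid X_2)-H(S\mid X_1)$. Its partial derivative with respect to $P(s,x_1,\dots,x_k)$ is

$$
\log\frac{P(s\mid X_1=x_1)}{P(s\mid X_2=x_2)}, \tag{5}
$$

which must therefore be constant in $(s,x_1,x_2)$. Fixing $x_2$ shows that $P(s\mid X_1=x_1)$ does not depend on $x_1$. This contradicts $I(S;X_1)>0$. ∎

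Defining the decomposition only at laws of full support does not avoid the conclusion. In Lemma 1, replace all the $V_t$ by independent uniform vertices on an independent event of probability $\theta>0$. If $(S,Y,Z)$ has full support, so does every system used in the induction. The cost is continuous in $\theta$, so letting $\theta\to0$ and then $L\to\infty$ again gives $u(Y,Z)=0$.

The argument also bounds how negative an atom must become when the corner is removed.

**Proposition 1 (size of the negative atom).** *Consider any three-source decomposition, with atoms of either sign. Let $Y$ and $Z$ be as in Lemma 1, and suppose $\operatorname{Unq}(S;Y\setminus Z)=\delta>\varepsilon_L$. Then some system whose sources take at most $qL+1$ values has an atom no larger than*

$$
-\frac{\delta-\varepsilon_L}{16L^3}.
$$

*Proof.* Consider the systems $(X_1,X_2,X_3)=(Y,V,V')$, where $V,V'$ are consecutive in $V_0,\dots,V_m,Z$. Let $\nu\ge0$ be the least number such that all their atoms are at least $-\nu$.

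For three sources $|\mathcal D_i|=5$ and $|\mathcal D_{ij}|=13$. The vector

$$
\mathbf 1_{\mathcal D_1\setminus\mathcal D_2}+\mathbf 1_{\mathcal D_{23}\setminus\mathcal D_3}-\mathbf 1_{\mathcal D_1\setminus\mathcal D_3}
$$

has nonnegative entries that sum to 8. Hence

$$
u(Y,V')\le u(Y,V)+I(S;V\mid V')+8\nu.
$$

Likewise $\mathcal D_1\setminus\mathcal D_2\subseteq\mathcal D_{12}\setminus\mathcal D_2$ gives $u(Y,V_0)\le I(S;Y\mid V_0)+8\nu$. The chain has at most $2L^3$ links, so $\delta\le\varepsilon_L+16L^3\nu$. ∎

### 4.3 Two sources admit a differentiable additive decomposition

For two sources, differentiability without additivity is easy to arrange. The ratio $I(S;Y)I(S;Z)/I(S;Y,Z)$, with $0/0=0$, satisfies Eq. (1). It vanishes quadratically at full-support laws where its denominator vanishes, so it is differentiable. However, it assigns half a bit of redundancy to two independent bits copied into the target, where additivity requires zero.

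To obtain additivity as well, write $X=(S,Y,Z)$ and let $P$ be its law. For a channel $K$ from $X$ to a pair of finite variables $(T,W)$, define

$$
\begin{aligned}
\Phi_K(P)&:=I(Y;Z\mid W)-I(Y;Z\mid T,W)-I(T;Y,Z\mid S,W)-2I(W;X),\\
R(P)&:=\sup_K\Phi_K(P).
\end{aligned} \tag{6}
$$

The variable $T$ accounts for dependence between the sources, and is charged for what it knows about them beyond the target. The variable $W$ splits the population into parts, at a price of $2I(W;X)$. By construction $R$ is symmetric in the sources and invariant under relabeling of values.

**Theorem 4 (a smooth additive decomposition).** *The choice $\operatorname{Red}=R$ has the following properties.*

*(i) It is nonnegative, satisfies $R\le I(Y;Z)$, and has the identity property.*

*(ii) It is additive.*

*(iii) It is target monotone.*

*(iv) It is differentiable, with locally Lipschitz gradient. For every $P$ of full support and every $Q$,*

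$$
\bigl|R(Q)-R(P)-\langle\nabla R(P),Q-P\rangle\bigr|\le2\,D(Q\|P). \tag{7}
$$

*The same holds within each face of the simplex.*

*(v) It is continuous on the closed simplex. If $P$ and $Q$ are at total variation distance $\epsilon$, then*

$$
|R(P)-R(Q)|\le\epsilon\log|\mathcal S|+4(1+\epsilon)\,h\Bigl(\frac\epsilon{1+\epsilon}\Bigr).
$$

*Proof.* (i) Take $W$ constant, and take $T$ either constant or equal to $S$. This gives the lower bound in Eq. (1). For the upper bound,

$$
\begin{aligned}
I(Y;Z\mid W)-I(Y;Z\mid T,W)&=I(Y;T\mid W)-I(Y;T\mid Z,W)\\
&\le I(Y;S\mid W)+I(Y;T\mid S,W)\\
&\le I(Y;S)+I(W;X)+I(T;Y,Z\mid S,W).
\end{aligned}
$$

Thus $R\le I(S;Y)$, and by symmetry $R\le I(S;Z)$. Also $I(Y;Z\mid W)\le I(Y;Z)+I(W;X)$, so $R\le I(Y;Z)$. When $S=(Y,Z)$, the lower bound in Eq. (1) equals $I(Y;Z)$, which gives the identity property.

(ii) Let $X=(X_1,X_2)$ consist of independent triples $X_i=(S_i,Y_i,Z_i)$ with laws $P_i$. Product channels show that $R(P)\ge R(P_1)+R(P_2)$.

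For the converse, fix $(T,W)$ and put

$$
A_i=(Y_i,Z_i),\qquad T_1=T,\qquad T_2=(T,A_1),\qquad M=I(X_1;X_2\mid W).
$$

We treat the four terms of $\Phi_K$ in order. Subadditivity of $H(Y\mid W)$ and $H(Z\mid W)$, together with $I(A_1;A_2\mid W)\le M$, gives

$$
I(Y;Z\mid W)\le\sum_i I(Y_i;Z_i\mid W)+M.
$$

Expanding by the chain rule and dropping two nonnegative terms gives

$$
I(Y;Z\mid T,W)\ge\sum_i I(Y_i;Z_i\mid T_i,W).
$$

For the third term,

$$
\begin{aligned}
I(T;A_1,A_2\mid S,W)
&=I(T,S_2;A_1\mid S_1,W)-I(S_2;A_1\mid S_1,W)\\
&\quad+I(T,X_1;A_2\mid S_2,W)-I(X_1;A_2\mid S_2,W)\\
&\ge\sum_i I(T_i;A_i\mid S_i,W)-M.
\end{aligned}
$$

The inequality holds because the two subtracted terms total at most $I(X_1;S_2\mid W)+I(X_1;A_2\mid S_2,W)=M$. Finally, independence of $X_1$ and $X_2$ gives

$$
I(W;X)=I(W;X_1)+I(W;X_2)+M.
$$

In Eq. (6) the multiples of $M$ combine as $M+M-2M=0$. Hence $\Phi_K(P)\le\Phi_{K_1}(P_1)+\Phi_{K_2}(P_2)$, where $K_i$ is the conditional law of $(T_i,W)$ given $X_i$.

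(iii) First let $S'$ be a function of $S$, and put $X'=(S',Y,Z)$. A channel from $X'$ is also a channel from $X$. For such a channel, $I(W;X)=I(W;X')$ and

$$
I(T;Y,Z\mid S,W)=H(T\mid S,W)-H(T\mid X',W)\le I(T;Y,Z\mid S',W).
$$

The other terms of Eq. (6) do not involve the target, so $R$ for $S$ is at least $R$ for $S'$. A general channel output is a function of $S$ and finite independent noise. By (i) and (ii), appending that noise to the target leaves $R$ unchanged.

(iv) Write $H(P)=H(X)$. We show that both $2H+R$ and $2H-R$ are concave on the closed simplex.

For the first, observe that

$$
2H+\Phi_K=I(Y;Z\mid W)-I(Y;Z\mid T,W)-I(T;Y,Z\mid S,W)+2H(X\mid W).
$$

Every term is conditioned on $W$. Mixing two laws of $(X,T,W)$, with the mixture label appended to $W$, therefore averages their values. Taking suprema proves that $2H+R$ is concave.

For the second, fix $K$ and expand:

$$
\begin{aligned}
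2H-\Phi_K={}&[H(X)-H(T\mid W)]+[H(X)-H(T\mid Y,Z,W)]\\
&+H(T\mid Y,W)+H(T\mid Z,W)+H(T\mid S,W)+2H(W)\\
&-H(T\mid X,W)-2H(W\mid X).
\end{aligned}
$$

The last line is linear in $P$. The middle line is concave, because conditional entropy is concave in the joint law. Each bracket is concave by the identity

$$
H(X)-H(T\mid B)=H(X\mid T,B)+H(B)-H(T,B\mid X),
$$

whose last term is linear in $P$ for $B=W$ and for $B=(Y,Z,W)$. So $2H-R$ is an infimum of concave functions and is concave.

At a law $P$ of full support, both concave functions have supergradients. Also

$$
H(Q)-H(P)-\langle\nabla H(P),Q-P\rangle=-D(Q\|P).
$$

Hence there are vectors $g_-$ and $g_+$ such that, for all $Q$,

$$
\langle g_-,Q-P\rangle-2D(Q\|P)\le R(Q)-R(P)\le\langle g_+,Q-P\rangle+2D(Q\|P).
$$

Since $D(Q\|P)=O(\|Q-P\|^2)$, the two vectors agree on the tangent space of the simplex. This proves differentiability and Eq. (7).

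Now apply Eq. (7) to the pairs $(P,Q)$, $(P,Q+v)$, and $(Q,Q+v)$, for a tangent vector $v$ with $\|v\|=\|Q-P\|$. It follows that $\langle\nabla R(Q)-\nabla R(P),v\rangle=O(\|Q-P\|^2)$, locally uniformly. So the gradient is locally Lipschitz. The same argument applies within any face.

(v) The entropy of a mixture with weights $\theta$ and $1-\theta$ exceeds the average entropy by at most $h(\theta)$. Concavity of $2H\pm R$ then shows that $R$ of the mixture is within $2h(\theta)$ of the average of $R$.

For $\epsilon>0$, the laws $P'=(Q-P)_+/\epsilon$ and $Q'=(P-Q)_+/\epsilon$ satisfy $P+\epsilon P'=Q+\epsilon Q'$. Applying the mixture bound to both sides, with $\theta=\epsilon/(1+\epsilon)$, gives

$$
|R(P)+\epsilon R(P')-R(Q)-\epsilon R(Q')|\le4(1+\epsilon)h(\theta).
$$

The claim follows from $0\le R\le\log|\mathcal S|$. ∎

The unique and synergistic terms differ from $\pm R$ by mutual informations. They are therefore also additive, continuous, and differentiable with locally Lipschitz gradient.

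### 4.4 A second derivative is impossible

**Proposition 2 (limits of smoothness for two sources).** *No nonnegative two-source decomposition is twice differentiable at every full-support law of three binary variables. If one satisfies Eq. (7) with a constant $\kappa$ in place of 2, then $\kappa\ge1$.*

*Proof.* Fix $\rho\in(0,1)$. For $s,y,z\in\{-1,1\}$ and small $a,b$, set

$$
P_{a,b}(s,y,z)=\tfrac18(1+\rho yz+a\,sy+b\,sz).
$$

Let $r(a,b)$ be the redundancy at this law. To second order near the origin, $I(S;Y)=a^2/2$, $I(S;Z)=b^2/2$, and

$$
D(P_{a+\alpha,\,b+\beta}\|P_{a,b})=\frac{(\alpha+\beta)^2}{4(1+\rho)}+\frac{(\alpha-\beta)^2}{4(1-\rho)}. \tag{8}
$$

Moreover $I(S;Y,Z)=D(P_{a,b}\|P_{0,0})$. Nonnegativity of the synergy therefore gives

$$
r(a,a)\ge\frac{\rho}{1+\rho}\,a^2+o(a^2). \tag{9}
$$

By Eq. (1), $r$ is nonnegative and vanishes on both coordinate axes. If it had a second-order expansion at the origin, the linear term would vanish. The quadratic term would be positive semidefinite and zero on both axes, hence zero. This contradicts Eq. (9).

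For the second claim, take $P=P_{(1-\rho)a,\,0}$ and $Q=P_{a,a}$. The redundancy attains its minimum value, zero, at $P$, so its gradient vanishes there. By Eq. (8), $D(Q\|P)=a^2/2+o(a^2)$. Eq. (9) then forces $\kappa\ge2\rho/(1+\rho)$. Let $\rho\to1$. ∎

### 4.5 Smoothness governs estimation and training

Let $\hat P_n$ be the empirical law of $n$ independent draws from $P$.

**Corollary 1 (bias and descent).**

*(i) For every $P$ with $d$ support points, $|\mathbb E R(\hat P_n)-R(P)|\le2(d-1)/n$. Moreover $\sqrt n\,(R(\hat P_n)-R(P))$ converges to a centered, possibly degenerate, normal law.*

*(ii) Let $\operatorname{Red}$ come from any nonnegative decomposition of three or more sources. Let $P$ have full support, with $Y$ and $Z$ sharing a channel and $I(S;Y)>0$. Then*

$$
\limsup_{n\to\infty}\sqrt n\,\bigl(\mathbb E\operatorname{Red}(\hat P_n)-\operatorname{Red}(P)\bigr)\le-\frac\sigma{\sqrt{2\pi}},
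\qquad\sigma^2:=\operatorname{Var}\log\frac{P(S\mid Y)}{P(S\mid Z)}>0.
$$

*(iii) From any law of full support, on any alphabet, the update $P_{t+1}\propto P_t\exp(-\nabla R(P_t)/2)$ satisfies*

$$
R(P_{t+1})\le R(P_t)-2D(P_t\|P_{t+1}).
$$

*Proof.* (i) Apply Eq. (7) on the support of $P$ with $Q=\hat P_n$. The linear term is a centered sample mean. Divergence is at most the $\chi^2$ distance, so $\mathbb E D(\hat P_n\|P)\le(d-1)/n$. Both claims follow.

(ii) By Theorem 2, $\operatorname{Red}(P)=I(S;Y)=I(S;Z)$. Let $\hat I_Y$ and $\hat I_Z$ be the empirical mutual informations. By Eq. (1),

$$
\operatorname{Red}(\hat P_n)\le\tfrac12(\hat I_Y+\hat I_Z)-\tfrac12|\hat I_Y-\hat I_Z|.
$$

The first term has bias $O(1/n)$, because the bias of an empirical entropy is minus an expected divergence of the kind bounded in (i). By Eq. (5) and the delta method, $\sqrt n(\hat I_Y-\hat I_Z)$ converges to $N(0,\sigma^2)$. The proof of Theorem 3 shows that Eq. (5) is not constant, so $\sigma>0$. Fatou's lemma gives $\liminf_n\sqrt n\,\mathbb E|\hat I_Y-\hat I_Z|\ge\sigma\sqrt{2/\pi}$.

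(iii) The update gives

$$
\langle\nabla R(P_t),P_{t+1}-P_t\rangle=-2D(P_{t+1}\|P_t)-2D(P_t\|P_{t+1}).
$$

Substitute this into Eq. (7). ∎

### 4.6 A worked instance

Let $S$ be a fair bit. Let $Y$ and $Z$ be conditionally independent tests that flip it with probabilities $a,b\in(0,\tfrac12)$. The noisier channel is a garbling of the other. By Theorem 2, every nonnegative decomposition of three or more sources gives

$$
\operatorname{Red}=\log2-h(\max\{a,b\}).
$$

Since $I(Y;Z\mid S)=0$, Eq. (1) and Theorem 4(i) determine the smooth measure exactly:

$$
R=I(Y;Z)=\log2-h(a+b-2ab).
$$

Table 2 compares them when both tests have a 10% error rate.

**Table 2.** Two tests at $a=b=0.1$, in bits.

| Quantity | Any nonnegative PID with $k\ge3$ | The measure $R$ |
|---|---|---|
| Redundancy | 0.531 | 0.320 |
| Unique information of each test | 0 | 0.211 |
| Synergy | 0.211 | 0 |
| Left and right slopes of redundancy in $a$ | $0$ and $-3.17$ | $-1.75$ and $-1.75$ |
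| Size of plug-in bias | At least $0.53/\sqrt n$ for large $n$ | At most $20.2/n$ |

## 5 Discussion

### 5.1 Choosing a decomposition

A differentiable objective on the full lattice of three or more sources must allow negative atoms. Their appearance in the shared-exclusion measure [5] cannot be repaired by a different choice of redundancy. An analysis that requires nonnegative atoms should instead expect corners, including at ordinary configurations such as repeated measurements. There the plug-in bias is at least of order $n^{-1/2}$, so a confidence interval that ignores it is not justified. When only two sources are involved, Theorem 4 avoids both difficulties.

### 5.2 Implications for the axioms

Assumption (∗) has been treated as a modeling decision that one may accept [7] or reject [12, 13]. Theorem 2 shows that it is a consequence of nonnegativity for three sources. If a redundancy changes with the coupling between the sources while their channels stay fixed, it has no nonnegative extension to three sources.

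Theorem 1 also gives BROJA a characterization that does not mention decision problems. It is the largest function that is bounded by conditional mutual information and obeys the triangle inequality.

## 6 Limitations

The impossibility results apply to decompositions defined on all finite alphabets. The corner occurs at binary variables, but the chain that forces it uses larger alphabets. The results also rely on Eq. (2). They do not cover schemes in which the redundancy of a pair depends on the other sources present, or schemes that abandon these sums. We do not claim that the bound in Proposition 1 is tight.

Eq. (6) is a nonconvex optimization, and we give no efficient algorithm for it. Corollary 1 concerns its exact value and gradient. The measure $R$ assigns no redundancy to independent sources, as any nonnegative measure with the identity property and target monotonicity must. The best constant in Eq. (7) is determined only to lie between 1 and 2. Continuous variables are not treated.

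## 7 Conclusion

The number of sources determines how smooth a nonnegative information decomposition can be. With two sources it can have a locally Lipschitz gradient while remaining additive, and it cannot be twice differentiable. With three or more, it must treat sources with the same channel as fully redundant, and it cannot be differentiable.
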